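\documentclass[a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{Jitter Limits for Reduced Attitude Control of Prolate and Oblate Gyroscopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much variation in the command delay can be tolerated when body-fixed torques stabilize the spin axis of a gyroscope with constant spin rate. The delay is common to both torque axes and varies arbitrarily in a known interval, and the controller may be any causal state feedback. For a prolate or spherical inertia, local exponential stabilization is possible if and only if the interval is shorter than half a revolution. For a flat body the threshold is one third of a revolution. For every other oblate body it is strictly below one half, and an elementary equation gives an upper bound which is within one hundredth of a revolution of it. Below the threshold, arbitrarily small commands give convergence from every initial state, whatever the motor time constant and the minimum delay. Beyond the upper bound even local asymptotic stabilization is impossible, provided the inertia ratio avoids a countable set of resonances. For the model of the spinning tricopter of Raj, Colombo and Simha, the threshold lies between $133.7^\circ$ and $134.2^\circ$ of spin.
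\end{abstract}
\end{frontmatter}

\section{Introduction}

The actuators of a spin-stabilized satellite or of a spinning multi-rotor turn with the vehicle. A torque command which arrives late therefore acts in the wrong inertial direction. A known delay can be anticipated, but a delay which changes unpredictably (jitter) cannot. Jitter should thus limit every controller, and the natural unit for the limit is the spin period.

Geometric laws for pointing a body axis are well developed \cite{bullo,chaturvedi}. For spinning axis-symmetric bodies, or gyroscopes, Raj, Colombo and Simha \cite{raj} gave an almost globally stabilizing law which keeps the gyroscopic term in the closed loop. They extended it to first order motor dynamics and flew it on a spinning tricopter, the trispinner. They list robustness to feedback delay among its advantages, without quantifying it. We ask how far this robustness can be improved.

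For constant delays and linear plants, Middleton and Miller \cite{middleton} showed that a nonzero imaginary pole limits the delay margin of linear time-invariant controllers; see also \cite{qi}. That limit comes from the class of controllers, since periodic ones tolerate any prescribed range of constant delays \cite{miller}. Plants with all eigenvalues at the origin tolerate arbitrarily large unknown delays \cite{zhou,zhang}, but the linearized gyroscope is not of this type. For fast varying delays there are sufficient conditions based on small gain arguments \cite{kao}, on prediction \cite{bresch} and on parametric uncertainty models \cite{talitckii}. These certify particular designs. We know of no earlier bound for the gyroscope which applies to all controllers.

Here we take the nonlinear model of \cite{raj}, including its motor dynamics, and let a delay common to both torque axes vary arbitrarily in a known interval of length $\Delta$. Let $\bar r$ be the spin rate and $\sigma=J_{zz}/J_{sym}\in(0,2]$ the ratio of axial to transverse inertia. The jitter margin $\Delta^*$ is the supremum of the lengths for which some causal state feedback is locally exponentially stabilizing. We prove the following.
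\begin{itemize}
\item For $\sigma\le1$ (prolate or spherical), $\bar r\Delta^*=\pi$. For $\sigma=2$ (flat), $\bar r\Delta^*=2\pi/3$.
\item For $1<\sigma<2$, the margin is at most the root $\Delta_+\in(0,\pi/\bar r)$ of
\[
\cos\frac{\bar r\Delta}{2}+\cos\frac{(\sigma-1)\bar r\Delta}{2}=1,
\]
and differs from it by less than one hundredth of a revolution. In particular, no oblate body reaches half a revolution.
\item For $\Delta<\Delta^*$, one controller with arbitrarily small commands is locally exponentially stabilizing and globally convergent.
\item Beyond the upper bounds just stated, the nonlinear terms cannot be used to obtain even asymptotic stability, if $\sigma\neq1$ and $1/(\sigma-1)$ is not an integer.
\end{itemize}

Several ingredients are borrowed. Our controller has the act-and-wait form \cite{insperger}, and spin-synchronous pulses are standard in spacecraft practice \cite{wertz}. Testing one linear functional at a time is the idea of Blackwell's approachability theorem \cite{blackwell}. The half revolution upper bound is a relative of pathological sampling \cite{kalman} and of the fact that a fast varying delay acts like a distributed one \cite{michiels}. The main new step is the oblate case, where the worst delay plays the pointing error and the nutation against each other.

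Section \ref{sec:dyn} sets up the model. Section \ref{sec:control} contains the controller and the bounds, and Section \ref{sec:num} evaluates them and compares them with the law of \cite{raj}. Three technical lemmas are proved in the appendices.

\section{Spinning rigid body dynamics with jitter}\label{sec:dyn}

Choose the unit of time so that $\bar r=1$; a revolution then lasts $2\pi$. Put $k=\sigma-1\in(-1,1]$. Identify the body $XY$-plane with $\mathbb C$, and write $\ip ab=\re(\bar ab)$. Let $R\in SO(3)$ be the attitude and $\omega_2=(\omega,1)$ the body angular velocity, with $\omega\in\mathbb C$. Let $u\in\mathbb C$ be the torque divided by $J_{sym}$, and $v\in\mathbb C$ its commanded value. With a delay in the command, the model of \cite{raj} reads
\begin{equation}\label{eq:plant}
\dot R=R\hat\omega_2,\qquad \dot\omega=ik\omega+u,\qquad \tau\dot u=w-u,\qquad w(t)=v(t-h(t)).
\end{equation}
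Here $\hat\omega_2$ is the matrix of the cross product with $\omega_2$, $\tau>0$ is the motor time constant, and $v(t)=0$ for $t<0$. An \emph{admissible delay} is a Borel function $h$ with values in $[h_0,h_0+\Delta]$, where $h_0>0$. Its rate is not restricted, so commands may be repeated, dropped or reordered.

A \emph{controller} is any map from trajectories of $(R,\omega,u)$ to right-continuous, locally bounded commands such that $v(t)$ depends only on the trajectory on $[0,t]$. It may be nonlinear, time-varying or adaptive, and may use $\sigma,\tau,h_0$ and $\Delta$. Since $h_0>0$, the closed loop has a unique solution, built in steps of length $h_0$.

The reduced attitude is $\Gamma=Re_3$, and its desired value is a fixed $\Gamma_d\in S^2$. Put $|x|=|\Gamma-\Gamma_d|+|\omega|+|u|$. A controller is \emph{exponentially stabilizing} if there are $C,\mu,\rho>0$ such that
\[
|x(t)|+|v(t)|\le Ce^{-\mu t}|x(0)|
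\]
for all admissible delays whenever $|x(0)|\le\rho$.

Next we separate the two free modes. For any fixed inertial vector, its body coordinates $(g,\gamma)\in\mathbb C\times\mathbb R$ satisfy
\begin{equation}\label{eq:kin}
\dot g=-ig+i\gamma\omega .
\end{equation}
Take $(g,\gamma)=R^T\Gamma_d$, so that $1-\gamma=|\Gamma-\Gamma_d|^2/2$, and define $z=(z_1,z_2)$ by
\[
z_1=(1-i\tau)(\omega-\sigma g)+\tau u,\qquad z_2=(1+ik\tau)\omega+\tau u .
\]
Near the desired equilibrium, $|z|+|u|$ is comparable to $|x|$. Differentiation gives
\begin{equation}\label{eq:modes}
\dot z_1=-iz_1+w+i\sigma(1-i\tau)(1-\gamma)\omega,\qquad \dot z_2=ikz_2+w .
\end{equation}
The nonlinear term in the pointing mode $z_1$ is $O(|x|^3)$, and the nutation mode $z_2$ is exactly linear. Seen from the body, the modes turn in the same sense if the body is prolate and in opposite senses if it is oblate.

For $p\in\mathbb C^2$ we call $\lambda_p(t)=p_1e^{-it}+p_2e^{ikt}$ a \emph{costate}. By \eqref{eq:modes},
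\begin{equation}\label{eq:costate}
\frac{d}{dt}\Big(\ip{p_1e^{-it}}{z_1}+\ip{p_2e^{ikt}}{z_2}\Big)=\ip{\lambda_p}{w}+O(|p||x|^3).
\end{equation}
It is convenient to label a command by the midpoint of the interval in which it can act, that is, to put $f(s)=v(s-h_0-\Delta/2)$. Then $w(t)$ can be any value $f(s)$ with $|s-t|\le\Delta/2$. A \emph{maneuver} is a bounded, right-continuous $f:\mathbb R\to\mathbb C$ with compact support. Its \emph{guaranteed gain} for a costate $\lambda$ is
\begin{equation}\label{eq:gain}
G(\lambda,f)=\int_{\mathbb R}\ \inf_{|s-t|\le\Delta/2}\ip{\lambda(t)}{f(s)}\,dt .
\end{equation}
By right-continuity, the infimum may be taken over a fixed countable set of offsets $s-t$, so the integrand is Borel.

\section{Reduced Attitude Control under Jitter}\label{sec:control}

We first reduce stabilizability to a property of $G$. We then decide that property for prolate and oblate bodies, and finally remove the requirement of an exponential rate.

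\subsection{Act-and-Wait Controller}

The first theorem shows that a finite library of maneuvers tolerates as much jitter as any controller.

\begin{theorem}\label{thm:crit}
The following statements are equivalent.
\begin{itemize}
\item[(a)] For every costate $\lambda\ne0$ there is a maneuver $f$ with $G(\lambda,f)>0$.
\item[(b)] There is an exponentially stabilizing controller.
\item[(c)] For every $v_{max}>0$ there is an exponentially stabilizing controller with $|v|\le v_{max}$, under which $|x|+|v|\to0$ for every initial state and every admissible delay.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). Assume (b), and suppose that $G(\lambda_p,f)\le0$ for some unit vector $p$ and all maneuvers. Start near the desired equilibrium with $z(0)=-\varepsilon p$ and $u(0)=0$. At time $t$, enumerate the countable set of offsets and use the first one for which $\ip{\lambda_p(t)}{w(t)}$ is within $\varepsilon^2e^{-t}$ of the infimum in \eqref{eq:gain}. This involves only commands issued by time $t-h_0$, so it defines an admissible delay step by step. The resulting $f$ decays exponentially, and truncating it shows that $G(\lambda_p,f)\le0$. Integrating \eqref{eq:costate} over $[0,\infty)$ now gives $\varepsilon\le\varepsilon^2+O(\varepsilon^3)$, which is false for small $\varepsilon$. Thus (b) implies (a).

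Assume (a). Postponing a maneuver by $t_0$ has the same effect on $G$ as replacing $p$ by $(p_1e^{-it_0},p_2e^{ikt_0})$. This vector returns arbitrarily close to $p$ at arbitrarily large $t_0$, and $G$ is continuous in $p$. Hence the maneuvers in (a) can start as late as we like. By compactness of the unit sphere, there are $T,c_0>0$ and finitely many maneuvers with $|f|\le1$, supported in $(h_0+\Delta/2,T-\Delta/2)$, such that each unit $p$ has $G(\lambda_p,f)\ge c_0$ for one of them.

At each time $nT$ the controller reads $z$. If $z\ne0$, it selects the maneuver for $p=-z/|z|$ and runs it with amplitude $\alpha$; otherwise it waits. By the choice of supports, only this maneuver acts during $[nT,(n+1)T]$. Without the cubic term in \eqref{eq:modes}, the next sample $z^+$ satisfies
\begin{equation}\label{eq:decrease}
|z^+|^2\le|z|^2-2c_0\alpha|z|+2T^2\alpha^2\le|z|^2-c_0\alpha|z|
\quad\text{if}\quad 0\le\alpha\le\kappa|z|,\quad \kappa=\frac{c_0}{2T^2}.
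\end{equation}
The local law takes $\alpha=\kappa|z|$. Since $|u^+|\le e^{-T/\tau}|u|+\alpha$, the norm $|z|+\nu|u|$ contracts by a fixed factor when $\nu>0$ is small. Between samples $|x(t)|\le C|x(nT)|$, so the cubic term changes $z^+$ by $O(|x(nT)|^3)$. The local law is therefore exponentially stabilizing, with $|v|\le v_{max}$, on a set $|x(0)|\le\rho$. The radius $\rho$ does not depend on $\Gamma_d$.

If $|x(0)|>\rho$, first apply the same rule to $(0,z_2)$, with $\alpha=\min(\kappa|z_2|,v_{max})$. Then \eqref{eq:decrease} holds for $z_2$ with no error term. Hence $z_2$, $w$, $u$ and $\omega$ tend to zero, and $|\omega|+|u|\le\rho/2$ at some sample. At that time, place finitely many waypoints, at most $\rho/2$ apart, along a geodesic from $\Gamma$ to $\Gamma_d$. Run the local law towards each waypoint until the sampled error relative to it is at most $\rho/2$, and then pass to the next. Each stage starts with error at most $\rho$, so it ends in finite time. The last stage has target $\Gamma_d$ and runs forever. This proves (c).
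\end{proof}

Condition (a) is preserved when $\Delta$ decreases, and it involves neither $\tau$ nor $h_0$. The margin $\Delta^*$ therefore depends only on $\sigma$. When checking (a), we may shift time and rotate the plane. Since the two frequencies differ, this lets us make both coefficients of any combination of $e^{-it}$ and $e^{ikt}$ nonnegative.

\subsection{Prolate Gyroscopes}

When the modes turn in the same sense, half a turn of a rotating torque serves both.

\begin{theorem}\label{thm:prolate}
For $0<\sigma\le1$, the statements of Theorem \ref{thm:crit} hold if and only if $\Delta<\pi$.
\end{theorem}

\begin{proof}
Let $\Delta<\pi$ and $\lambda=Ae^{-it}+Be^{ikt}\neq0$ with $A,B\ge0$. Take $f(s)=e^{-is}$ on $[-\pi/2,\pi/2)$ and $f=0$ elsewhere. For $s$ in this interval,
\[
\ip{\lambda(t)}{f(s)}=A\cos(s-t)+B\cos\big(|k|(s-t)+(1-|k|)s\big).
\]
Both angles lie in $[-\pi/2,\pi/2]$ when $|s-t|\le\Delta/2$. The integrand of \eqref{eq:gain} is thus nonnegative, and it is positive for $|t|<(\pi-\Delta)/2$.

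If $\Delta\ge\pi$, take $\lambda=e^{-it}$ and bound the infimum by the average over $s=t\pm\pi/2$. Then
\[
2G(\lambda,f)\le\int\ip{\lambda(s-\pi/2)+\lambda(s+\pi/2)}{f(s)}\,ds=0
\]
for every maneuver.
\end{proof}

\subsection{Oblate Gyroscopes}

Now let $0<k\le1$. Let $\Delta_+$ be the unique root in $(0,\pi)$ of
\begin{equation}\label{eq:upper}
\cos(\Delta/2)+\cos(k\Delta/2)=1 .
\end{equation}
The first cosine is at most the second, so $k\Delta_+\le2\pi/3\le\Delta_+$, with equalities exactly when $k=1$. On $(0,\Delta_+]$ define
\begin{equation}\label{eq:lower}
\beta(\Delta)=\frac{\sin\Delta}{k\sin k\Delta},\qquad
H(\Delta)=\Big(2\cos\frac\Delta2-1\Big)+\beta(\Delta)\Big(2\cos\frac{k\Delta}2-1\Big).
\end{equation}
The following estimate is proved in \ref{app:gap}.

\begin{lemma}\label{lem:gap}
The function $H$ is strictly decreasing and has a zero $\Delta_-\in[2\pi/3,\Delta_+]$. Moreover, $\Delta_+-\Delta_-<2\pi/100$.
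\end{lemma}

The upper bound comes from a costate which mixes the modes. Put
\begin{equation}\label{eq:rose}
\Lambda_*(t)=e^{-it}+e^{ikt}=2\cos(\sigma t/2)\,e^{-i(1-k)t/2},\qquad \lambda_*=-\Lambda_*',
\end{equation}
and set $L=\pi/\sigma$, $X=L-\Delta_+/2$ and $M=\Delta_+-L$. We have $X>0$ because $\Delta_+<\pi\le2L$. We have $M>0$ because the left side of \eqref{eq:upper} at $\Delta=L$ is $\cos(L/2)+\sin(L/2)>1$.

On the block $[-L,L]$, the curve $\Lambda_*$ traces one petal of a rose. Consider a delay which uses only the commands labelled $|s|\le X$ during this block. It plays them as early as possible during $[-L,-M]$, and again as late as possible during $[M,L]$. During $[-M,M]$ they are all available, since $X+M=\Delta_+/2$, and it picks the least useful one. The next lemma, proved in \ref{app:petal}, shows that this cancels any gain.

\begin{lemma}\label{lem:petal}
For every bounded Borel function $f:[-X,X]\to\mathbb C$,
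\begin{equation}\label{eq:petal}
\int_{-X}^{X}\ip{\lambda_*(s-\Delta_+/2)+\lambda_*(s+\Delta_+/2)}{f(s)}\,ds
+\int_{-M}^{M}\inf_{|s|\le X}\ip{\lambda_*(t)}{f(s)}\,dt\le0 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:oblate}
For $1<\sigma\le2$, the statements of Theorem \ref{thm:crit} hold if $\Delta<\Delta_-$ and fail if $\Delta\ge\Delta_+$. Consequently
\[
\Delta_+-2\pi/100<\Delta_-\le\Delta^*\le\Delta_+<\pi .
\]
For $\sigma=2$ they hold if and only if $\Delta<2\pi/3$.
\end{theorem}

\begin{proof}
Put $t_n=2nL$ and $q_n=e^{-it_n}=e^{ikt_n}$. A time shift by $t_n$ multiplies every costate by $q_n$. If $\Delta\ge\Delta_+$, Lemma \ref{lem:petal} applied to $\bar q_nf(t_n+\cdot)$ shows that the block $[t_n-L,t_n+L]$ contributes at most zero to $G(\lambda_*,f)$. These blocks tile the line, so (a) fails.

Let $\Delta<\Delta_-$. After a shift and a rotation, a nonzero costate has the form $\lambda=-\Lambda'$ with $\Lambda=Ae^{-it}+Be^{ikt}$ and $A,B\ge0$. We use one of two maneuvers, according to the sign of
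\[
m(A,B)=A\big(2\cos(\Delta/2)-1\big)+B\big(2\cos(k\Delta/2)-1\big).
\]

\emph{Case $m(A,B)>0$: torque steps.} Since $q_1\ne1$, the points $q_n=q_1^n$ form a nontrivial finite group or are dense in the circle. Hence there are finitely many weights $a_n\ge0$ with $\sum a_n=1$ and $\sum a_nq_n=0$. Then $f=\sum a_nq_n\mathbf 1_{[t_n,\infty)}$ is a maneuver, and
\[
\int\ip\lambda f\,dt=\sum a_n\ip{\Lambda(t_n)}{q_n}=A+B .
\]
The steps are more than $\Delta$ apart. Jitter therefore affects the integrand only at times $t_n+t$ with $|t|\le\Delta/2$, where it lowers it by at most $a_n|A\sin t+kB\sin kt|$. Integrating this loss gives
\[
G(\lambda,f)\ge A+B-2A\big(1-\cos(\Delta/2)\big)-2B\big(1-\cos(k\Delta/2)\big)=m(A,B)>0 .
\]

\emph{Case $m(A,B)\le0$: a rotating torque.} The linear function $m$ is positive at $(0,1)$, at $(1,1)$ and at $(1,\beta(\Delta))$. Hence $B<A\min(1,\beta(\Delta))$, and $b=kB/A$ satisfies $b<1$ and $b\sin k\Delta<\sin\Delta$. After another shift and rotation and a scaling,
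\[
\lambda(t)=e^{-it}+be^{ikt}=|\lambda(t)|e^{-iS(t)},\qquad S(t)=t-\arg(1+be^{i\sigma t}).
\]
The phase $S$ is odd, and
\[
S'(t)=\frac{1-k}2+\frac\sigma2\,\frac{1-b^2}{1+2b\cos\sigma t+b^2}>0 .
\]
Let $W(s)=S(s+\Delta/2)-S(s-\Delta/2)$ be the angle through which $\lambda$ turns while the command $s$ can act. This function is even. It is nondecreasing on $[0,\Delta/2]$, because there
\[
\cos\sigma(s-\Delta/2)-\cos\sigma(s+\Delta/2)=2\sin(\sigma s)\sin(\sigma\Delta/2)\ge0 .
\]
Further, $W(\Delta/2)=S(\Delta)\in(0,3\pi/2)$ and $|\lambda(\Delta)|\sin S(\Delta)=\sin\Delta-b\sin k\Delta>0$. It follows that $W<\pi$ on $[-\Delta/2-\zeta,\Delta/2+\zeta]$ for some $\zeta>0$. Take
\[
f(s)=\exp\Big(-\frac i2\big[S(s-\Delta/2)+S(s+\Delta/2)\big]\Big)
\]
on $[-\Delta/2-\zeta,\Delta/2+\zeta)$ and $f=0$ elsewhere. If $f(s)\ne0$ and $|s-t|\le\Delta/2$, the angle between $f(s)$ and $\lambda(t)$ is at most $W(s)/2<\pi/2$. The integrand of \eqref{eq:gain} is thus nonnegative, and it is positive for $|t|<\zeta$.

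This proves (a). The remaining claims follow from Lemma \ref{lem:gap}, which gives $\Delta_-=\Delta_+=2\pi/3$ when $k=1$.
\end{proof}

\subsection{Controllers without an Exponential Rate}

So far the cubic term in \eqref{eq:modes} has been negligible. A slow controller might try to accumulate its effect, as is done for underactuated rigid bodies. To exclude this we need a delay which makes the controller lose in proportion to the variation of the delivered command. The next lemma, proved in \ref{app:strict}, supplies one. For $k<0$ we set $\Delta_+=\pi$.

\begin{lemma}\label{lem:strict}
Let $k\notin\{0,1\}$ and $\Delta_1>\Delta_+$. There are $\delta>0$, a function $\Lambda(t)=e^{-it}+Be^{ikt}$ with $0\le B<1$ ($B=0$ if $k<0$), and a selection rule with the following properties. The rule takes $f:\mathbb R\to\mathbb C$ and a real function $\chi$ with $|\chi'|\le\delta$ ($\chi$ constant if $k<0$). It returns a piecewise constant $w$ with $w(t)\in f([t-\Delta_1/2,t+\Delta_1/2])$, and the choice at time $t$ uses $f$ only up to $t+\Delta_1/2$ and $\chi$ only up to $t-1$. If $f$ vanishes near $-\infty$ and tends to zero at $+\infty$, then
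\begin{equation}\label{eq:strict}
\int_{-\infty}^T\ip{e^{i\chi}\Lambda}{dw}\le-\delta\int_{-\infty}^T|dw|+o(1)\qquad(T\to\infty).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:asym}
Let $k\ne0$, $1/k\notin\mathbb Z$ and $\Delta>\Delta_+$. There is $\varepsilon>0$ with the following property. For every controller and every initial state with $\omega=u=0$ and $\Gamma\ne\Gamma_d$, there is an admissible delay for which either $|x(t)|>\varepsilon$ at some time, or $|x|+|v|$ does not tend to zero.
\end{theorem}

\begin{proof}
We begin with an exact first integral for constant torque. If $u$ is held constant, $\omega$ has period $T_0=2\pi/|k|$, and $R(t+T_0)=R(t)Q(\omega(t),u)$ for a smooth map $Q$ into $SO(3)$. The matrix $Q(0,0)$ is the rotation about $e_3$ through $T_0\notin2\pi\mathbb Z$. Near the origin, $Q$ therefore has a smooth unit axis $n(\omega,u)$ with $n(0,0)=e_3$. While $u$ is constant, $R(t+T_0)R(t)^T$ has zero derivative, so its axis $N=R\,n(\omega,u)$ is a fixed inertial vector. By the chain rule, along any solution of \eqref{eq:plant} with small $(\omega,u)$,
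\begin{equation}\label{eq:N}
\dot N=R\,(\partial_un)\,\dot u .
\end{equation}
For constant $u$, the vector $n=R^TN$ obeys \eqref{eq:kin}. Its linear part in $(\omega,u)$ is thus a $T_0$-periodic solution of $\dot g=-ig+i\omega$, and the only such solution is $(\omega+iu)/\sigma$. Hence $(\partial_un)\dot u=(i\dot u/\sigma,0)+O(|x||\dot u|)$.

We may assume $|x(0)|\le\varepsilon$. Choose a unit vector $a\perp\Gamma_d$ with $a\cdot\Gamma(0)<0$. As long as $|x|<2\varepsilon$, write the planar part of $R^Ta$ as a positive multiple of $ie^{-i\theta}$. The multiple is $1+O(\varepsilon)$, and $\dot\theta=1+O(\varepsilon)$ by \eqref{eq:kin}. Fix $\Delta_1\in(\Delta_+,\Delta)$, take $B$ from Lemma \ref{lem:strict}, and put
\[
b_1=B\,\frac{1-ik\tau}{1+i\tau},\qquad F=\frac{e^{-i\theta}+Be^{ikt}}{1+i\tau},\qquad
y=\sigma\,a\cdot N+\ip{b_1e^{ikt}}{ik\omega+u}+\ip F{w-u}.
\]
By \eqref{eq:N} and \eqref{eq:plant}, the first two terms of $y$ have derivative $\ip{e^{-i\theta}+b_1e^{ikt}}{\dot u}+O(\varepsilon)|\dot u|$. For piecewise constant $w$, the last term has differential $\ip F{dw}-\ip{F-\tau\dot F}{\dot u}\,dt$, and $F-\tau\dot F=e^{-i\theta}+b_1e^{ikt}+O(\varepsilon)$. Since $u(0)=w(0)=0$, the motor equation gives $\int_0^T|\dot u|\,dt\le\int_0^T|dw|$. Therefore
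\begin{equation}\label{eq:y}
y(T)\le y(0)+\int_0^T\ip F{dw}+C\varepsilon\int_0^T|dw|,
\end{equation}
where $C$ does not depend on $T$, $\varepsilon$ or the controller.

We now lock the delay to the phase of $F$. Introduce the clock $t'=(\theta+kt)/\sigma$ if $k>0$, and $t'=\theta$ if $k<0$, extending $\theta$ to negative times with $\dot\theta=1$. Then
\[
|1+i\tau|\,F=e^{i\chi}\Lambda(t'),\qquad \chi=t'-\theta-\arctan\tau,\qquad \frac{dt'}{dt}=1+O(\varepsilon),\qquad \dot\chi=O(\varepsilon).
\]
Give the command issued at clock time $t'$ the label $t'+h_0+\Delta/2$, and apply the rule of Lemma \ref{lem:strict} on this clock for as long as $|x|<2\varepsilon$. The lags it uses are within $\Delta_1/2$ of $h_0+\Delta/2$ on the new clock, so they are admissible in real time when $\varepsilon$ is small. The rule reads only data which are older than a fixed positive amount, so it defines the delay and the solution step by step. If $|x|$ reaches $2\varepsilon$, continue with $h=h_0$.

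Suppose that $|x|\le\varepsilon$ throughout and $|x|+|v|\to0$. Then $N\to\Gamma_d$ and $y\to0$. But for $C\varepsilon<\delta/|1+i\tau|$, \eqref{eq:strict} and \eqref{eq:y} give $\limsup y\le y(0)=\sigma\,a\cdot\Gamma(0)<0$, a contradiction.
\end{proof}

\section{Numerical Values and Comparison}\label{sec:num}

Table \ref{tab} lists the bounds of Theorems \ref{thm:prolate} and \ref{thm:oblate} as angles of spin. The non-integer entries are the roots of \eqref{eq:upper} and of $H$, rounded outwards.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.2}
\caption{Bounds on the jitter margin $\bar r\Delta^*$}\label{tab}
\centering
\begin{tabular}{l l l}
\hline
Inertia ratio $\sigma$ & Lower bound & Upper bound\\
\hline
$(0,1]$ & $180^\circ$ & $180^\circ$\\
$1.25$ & $170.5^\circ$ & $172.1^\circ$\\
$1.5$ & $152.9^\circ$ & $154.7^\circ$\\
$2.76/1.55$ (trispinner) & $133.7^\circ$ & $134.2^\circ$\\
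$2$ & $120^\circ$ & $120^\circ$\\
\hline
\end{tabular}
\end{table}

At a spin rate of $1500$ deg/s, roughly that of the flights in \cite{raj}, the margin of the trispinner is between $89.1$ and $89.5$ ms. This is far above the $4$ ms period of its onboard control loop. The limit matters for faster spin or for commands sent over a network.

\begin{remark}
With ideal motors, the structure preserving law of \cite[Section 3.1]{raj} loses exponential stability at a constant delay shorter than a quarter of a revolution, for all gains $k_P,k_D>0$. Indeed, its linearization is a complex-linear feedback which moves the poles $-i$ and $ik$ to $-i-k_P$ and $ik-k_D$. With delay $h$ the characteristic equation is $1+K(s)e^{-sh}=0$, where
\[
1+K(s)=\Big(1+\frac{k_P}{s+i}\Big)\Big(1+\frac{k_D}{s-ik}\Big).
\]
For $\nu>1$ we have $K(-i\nu)=-a_1a_2+i(a_1+a_2)$, with $a_1=k_P/(\nu-1)$ and $a_2=k_D/(\nu+k)$. This number lies in the open second quadrant and has modulus one for some $\nu>1$. Hence $-i\nu$ is a root for some $h<\pi/(2\nu)<\pi/2$.
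\end{remark}

\section{Conclusions}

The jitter which a gyroscope can tolerate is fixed by its spin rate and its inertia ratio. Motor lag, minimum delay and torque limits do not change it. The margin for exponential stabilization is half a revolution for prolate and spherical bodies and one third for flat ones. Oblate bodies, which are the passively stable ones under internal dissipation \cite{wertz}, are thus the more sensitive to jitter.

For $1<\sigma<2$ we have enclosed the margin in an interval shorter than one hundredth of a revolution, but have not found its exact value. Theorem \ref{thm:asym} leaves open whether slower than exponential stabilization can pass the upper bounds at the resonant ratios, which include the sphere and the flat body. Our controller is not designed for speed, and our worst-case delays reorder commands. Delays of limited rate may allow larger margins.

\appendix

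\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

For $k=1$ we have $H=4\cos(\Delta/2)-2$, and the claims are clear. Let $k<1$. Since $y\cot y$ decreases on $(0,\pi)$, so does $\sin y/\sin ky$. Hence $\beta$ and $H$ are strictly decreasing. Also $H(2\pi/3)>0$.

Put $y_0=\Delta_+/2$, $c=\cos y_0$, $\eta=1-2c\in(0,1)$ and $\beta_0=\beta(\Delta_+)$. By \eqref{eq:upper}, $\cos y_0/\cos ky_0=(1-\cos ky_0)/(1-\cos y_0)$, so
\[
\beta_0=\frac{\tan(ky_0/2)}{k\tan(y_0/2)},\qquad
-\log\beta_0=\int_{ky_0}^{y_0}\Big(\frac1{\sin y}-\frac1y\Big)dy>0 .
\]
Thus $H(\Delta_+)=\eta(\beta_0-1)<0$, and $H$ has a zero $\Delta_-\in(2\pi/3,\Delta_+)$.

For $0<y\le\pi/2$, Taylor's formula gives
\[
1-\frac{\sin y}y\le\frac{y^2}6-\frac{y^4}{120}+\frac{y^6}{5040}\le\frac25\Big(\frac{y^2}2-\frac{y^4}{24}\Big)\le\frac25(1-\cos y).
\]
The integrand above is therefore at most $\frac25\sin y/(1+\cos y)$. By integration and convexity in $\eta$,
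\begin{equation}\label{eq:b0}
-\log\beta_0\le\frac25\log\frac{3+\eta}{3-\eta}\le\frac25\,\eta\log2<0.28\,\eta .
\end{equation}

Put $y_1=\Delta_-/2$, $d=\cos y_1-c>0$ and $\beta_1=\beta(\Delta_-)$. Since $k\sin ky\le\sin y$ on $[0,\pi/2]$, we have $1-c\le\cos ky_1\le1-c+d$. The equation $H(\Delta_-)=0$ then gives
\begin{equation}\label{eq:b1}
2d\le\eta(1-\beta_1)\le-\eta\log\beta_1 .
\end{equation}
In the product $\beta(2y)=\frac{\sin y}{k\sin ky}\cdot\frac{\cos y}{\cos ky}$, the first factor is decreasing. Using $\log a\ge1-1/a$, we obtain
\begin{equation}\label{eq:b2}
\log\frac{\beta_1}{\beta_0}\ge\log\frac{(c+d)(1-c)}{c(1-c+d)}\ge\frac{d\eta}{(c+d)(1-c)}\ge\frac{4d\eta}{1-\eta^2+4d}.
\end{equation}
Combining \eqref{eq:b0}--\eqref{eq:b2} and applying the Cauchy--Schwarz inequality,
\[
0.28\ge d\Big(\frac2{\eta^2}+\frac4{1-\eta^2+4d}\Big)\ge\frac{(2+\sqrt2)^2\,d}{1+4d}.
\]
Hence $d<0.027$, and $\Delta_+-\Delta_-\le2d/\sin(\pi/3)<0.0624<2\pi/100$. \qed

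\section{Proof of Lemma \ref{lem:petal}}\label{app:petal}

Write $\Delta=\Delta_+$. If $k=1$, then $\lambda_*=2\sin t$, $X=M=\pi/6$ and $\lambda_*(s-\pi/3)+\lambda_*(s+\pi/3)=-\lambda_*(-s)$. Choosing $s=-t$ in the infimum proves \eqref{eq:petal}.

Let $k<1$, and put $c=\cos(\Delta/2)$ and $\eta=1-2c\in(0,1)$ as before. We compare the arc $\Lambda_*([-M,M])$ with the arc
\[
P(s)=\Lambda_*(s-\Delta/2)+\Lambda_*(s+\Delta/2)=2c\,e^{-is}+2(1-c)\,e^{iks},\qquad |s|\le X .
\]
Since $\Lambda_*(\pm L)=0$, we have $P(\pm X)=\Lambda_*(\mp M)$, so the arcs have the same endpoints. They also share the point $P(0)=\Lambda_*(0)=2$. We need three estimates:
\begin{equation}\label{eq:three}
\sigma X<\pi/2,\qquad M<\pi/4,\qquad c\le k^{3/2}(1-c).
\end{equation}
The first follows from $\Delta>L$. For the second, \eqref{eq:upper} reads $2\cos(\sigma\Delta/4)\cos((1-k)\Delta/4)=1$. Hence $\sigma\Delta\le4\pi/3$, which gives $M\le\Delta/4<\pi/4$. For the third, \eqref{eq:upper} gives $c/(1-c)=\sin^2(k\Delta/4)/\sin^2(\Delta/4)$, and $y^{-3/4}\sin y$ increases on $(0,\pi/4]$ because $y\cot y\ge\pi/4>3/4$ there.

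\emph{Both arcs are concave graphs over the imaginary axis.} For $|t|\le M$, the function $a\mapsto a\cos at$ increases on $[0,1]$, since $\frac\pi4\tan\frac\pi4<1$. Together with \eqref{eq:three}, this gives
\[
\im\Lambda_*'(t)=k\cos kt-\cos t<0,\qquad \im P'(s)=2k(1-c)\cos ks-2c\cos s>0 .
\]
The arcs can therefore be written as $\phi_*(\xi)+i\xi$ and $\phi_P(\xi)+i\xi$, with $\xi$ in a common interval $I$. For a curve $Z=a_1e^{-it}+a_2e^{ikt}$ with real coefficients,
\[
\im(\overline{Z'}Z'')=k^3a_2^2-a_1^2+k(1-k)a_1a_2\cos\sigma t .
\]
This is negative everywhere for $\Lambda_*$, and nonnegative on $[-X,X]$ for $P$ by \eqref{eq:three}. The second derivative of the graph is $-\im(\overline{Z'}Z'')/(\im Z')^3$, so $\phi_*$ and $\phi_P$ are both concave.

\emph{The arc $P$ lies in the petal.} Put $q=(1-k)/\sigma\in(0,1)$. By \eqref{eq:rose}, $\Lambda_*([-L,L])$ bounds the region
\[
\mathcal K=\{\varrho e^{i\vartheta}:\ |\vartheta|\le q\pi/2,\ 0\le\varrho\le2\cos(\vartheta/q)\}.
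\]
This region is convex, because its boundary has curvature of one sign and its only corner has angle $q\pi<\pi$. The graph of $\phi_*$ is part of its right boundary. For $0\le s\le X$, put $\varphi=\sigma s/2\in[0,\pi/4)$. Then
\[
P(s)=2e^{-iq\varphi}(\cos\varphi+i\eta\sin\varphi)=2\cos\psi\;e^{i\vartheta},
\]
where $\psi=\arcsin(\sqrt{1-\eta^2}\sin\varphi)$ and $\vartheta=\arctan(\eta\tan\varphi)-q\varphi$. We have $\vartheta\ge0$ because $\im P(s)\ge0$. Moreover,
\[
\frac{d\psi}{d\varphi}=\sqrt{\frac{1-\eta^2}{1+\eta^2\tan^2\varphi}},\qquad
\frac{d\vartheta}{d\varphi}=\frac{\eta}{\cos^2\varphi+\eta^2\sin^2\varphi}-q .
\]
The first derivative decreases and the second increases, so $\vartheta-q\psi$ is convex. It vanishes at $s=0$, and also at $s=X$ because $P(X)=\Lambda_*(-M)$. Hence $0\le\vartheta\le q\psi$, which means that $P(s)\in\mathcal K$. Negative $s$ follow by conjugation. Thus $\phi_P\le\phi_*$ on $I$, with equality at both ends.

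\emph{Conclusion.} We use the majorization inequality of Hardy, Littlewood and P\'olya \cite{hlp}. It states that if $g_1,g_2$ are bounded and nonincreasing on $[\xi_0,\xi_1]$, and $\int_{\xi_0}^\xi g_1\le\int_{\xi_0}^\xi g_2$ for all $\xi$ with equality at $\xi_1$, then $\int\Theta(g_2)\le\int\Theta(g_1)$ for every concave $\Theta:\mathbb R\to\mathbb R$. We have just checked its hypotheses for $g_1=\phi_P'$ and $g_2=\phi_*'$. Take
\[
\Theta(a)=\inf_{|s|\le X}\ip{a+i}{f(s)} .
\]
In the variable $\xi$, the first integral in \eqref{eq:petal} equals $-\int_I\ip{\phi_P'+i}{f(s(\xi))}\,d\xi$, which is at most $-\int_I\Theta(\phi_P')\,d\xi$. The second equals $\int_I\Theta(\phi_*')\,d\xi$. Their sum is at most zero. \qed

\section{Proof of Lemma \ref{lem:strict}}\label{app:strict}

In both cases the rule minimizes $\ip{\lambda(t)}{\cdot}$ over finitely many samples of $f$, with ties resolved by the smallest index. The costate $\lambda$ does not vanish, and its direction turns strictly monotonically at a bounded rate. This has two consequences. Two distinct samples tie only a bounded number of times per unit time, so the number of jumps of $w$ per unit time is bounded. Also, on a fixed interval, $\int|\ip{\lambda}{a}|\,dt$ is at least a positive constant times $|a|$, for all $a\in\mathbb C$. Values of $w$ at isolated times are ignored in the integrals.

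\emph{Case $k<0$.} We may take $\chi=0$. Let $\Lambda=e^{-it}$, $\lambda=-\Lambda'$, $\ell=(\Delta_1-\pi)/2$ and $f_j=f(j\ell)$. At time $t$, minimize over the samples with $|j\ell-t|\le\Delta_1/2$. For $t\in[j\ell,(j+1)\ell]$, both $f_j$ and $f_{j+1}$ are available at the two times $t\pm\pi/2$, where $\lambda$ takes opposite values. Hence
\[
\ip\lambda w(t-\pi/2)+\ip\lambda w(t+\pi/2)\le-|\ip{\lambda(t+\pi/2)}{f_{j+1}-f_j}| .
\]
Put $D(T)=\sum_{j\ell\le T}|f_{j+1}-f_j|$. Integrating and using $f\to0$, we get $\int^T\ip\lambda w\,dt\le-c_1D(T)+o(1)$ with $c_1>0$. On the other hand, $\int^T|dw|\le C_1D(T)+o(1)$. Integration by parts gives \eqref{eq:strict}.

\emph{Case $0<k<1$.} We first treat the block $[-L,L]$ with the costate $\lambda_*$. Divide $[-X,X]$ into equal cells of length $\ell<(\Delta_1-\Delta_+)/4$, with endpoints $s_j$. Put $f_j=f(s_j)$ and $D=\sum_j|f_{j+1}-f_j|$. At the times $s\pm\Delta_+/2$ with $s\in[s_j,s_{j+1})$, minimize over $f_j$ and $f_{j+1}$. During $(-M,M)$, minimize over all the $f_j$.

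Apply Lemma \ref{lem:petal} to the function equal to $(f_j+f_{j+1})/2$ on the $j$th cell. The minimum of two numbers is their mean less half their distance, so
\[
\int_{-L}^L\ip{\lambda_*}w\,dt\le-\frac12\sum_j\int_{s_j}^{s_{j+1}}|\ip{\lambda_*(s+\Delta_+/2)}{f_{j+1}-f_j}|\,ds\le-c_1D
\]
with $c_1>0$. Since $\Lambda_*(\pm L)=0$, it follows that
\begin{equation}\label{eq:block}
\int_{(-L,L)}\ip{\Lambda_*}{dw}\le-c_1D,\qquad \int_{(-L,L)}|dw|\le C_1D .
\end{equation}
On the block centred at $2nL$, use the shifted rule for the costate $e^{i\chi_n}\lambda_*$, where $\chi_n=\chi(2(n-1)L)$. Then \eqref{eq:block} holds there for $e^{i\chi_n}\Lambda_*$, with the same constants.

Jumps between blocks cost nothing so far, because $\Lambda_*$ vanishes there. To make them costly, take a small $\zeta>0$ and choose $B$ with $\cos\zeta/\cos k\zeta<B<1$. At a block end $t_*=(2n+1)L$ we have $\Lambda(t_*+t)=e^{-it_*}(e^{-it}-Be^{ikt})$. Up to a rotation, the values of $\Lambda$ at $t_*$ and $t_*\pm\zeta$ are therefore
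\[
1-B\qquad\text{and}\qquad(\cos\zeta-B\cos k\zeta)\mp i(\sin\zeta+B\sin k\zeta).
\]
These three points span a triangle with the origin in its interior. Merge all jumps of $w$ in $[t_*-\zeta,t_*+\zeta]$ into a single jump $J$. Place it at the first of the three times at which $\ip{e^{i\chi_n}\Lambda}J$ is least. It then contributes at most $-c_2|J|$, with $c_2>0$.

The jumps removed from the interior of a block occurred where $|\Lambda_*|=O(\zeta)$, and $|\Lambda-\Lambda_*|=O(\zeta^2)$ everywhere. For small $\zeta$, \eqref{eq:block} shows that the remaining interior jumps contribute at most $-c_1D/2$ to $\int\ip{e^{i\chi_n}\Lambda}{dw}$. This is at most $-c_1/(2C_1)$ times their total size. Fix such a $\zeta$, with $\ell+2\zeta<(\Delta_1-\Delta_+)/2$ and $\zeta<L-1$. The rule then uses only the permitted values of $f$ and $\chi$.

Finally, replacing $\chi_n$ by $\chi$ changes the integral by at most $4L\delta\int|dw|$, and the last incomplete block contributes $o(1)$ because $f\to0$. Summing over the blocks gives \eqref{eq:strict} as soon as $(1+4L)\delta\le\min(c_2,c_1/(2C_1))$. \qed

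\end{document}
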